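# Existence of an Impulse-to-Peak Optimal State-Feedback Gain Is Undecidable for Linear ODEs and Parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The matrix and operator inequalities used to design impulse-to-peak (I2P) state feedback are sufficient but not necessary. We show that no algorithmically constructed finite algebraic test can be both. Specifically, it is undecidable whether a stable, single-input linear ordinary differential equation (ODE) with rational data admits a real stabilizing static gain with closed-loop I2P norm at most one. The optimal value is one on all instances constructed, so existence of an optimal gain is also undecidable. For a componentwise peak norm and several control inputs, it is undecidable whether the optimal value is strictly below one. The gains are unstructured, and the plants have large but bounded dimension and contain stable uncontrollable modes. Both results carry over to parabolic partial differential equations (PDEs). In contrast, for stabilizable rational ODEs, the optimal value can be computed to any relative accuracy.

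## I. Introduction

The I2P norm is the largest output caused by a unit impulsive disturbance, which makes it a natural measure of transient safety. For ODEs, invariant ellipsoids give linear matrix inequalities (LMIs) that bound this norm and produce a state-feedback gain [2], [3]. Thomas, Shivakumar and Mohammadpour Velni [1] extended the method to PDEs, using partial integral equations (PIEs) and linear partial integral inequalities (LPIs). Their goal is a gain that minimizes the closed-loop I2P norm. These inequalities minimize only an upper bound, which for $n$ states can exceed the norm by a factor approaching $2n-1$ [4, Ex. 2]. Polynomial Lyapunov functions [4] and the Kreiss system norm [5] offer other surrogates. Since $H_2$ and $H_\infty$ state feedback have exact LMI formulations, one may hope for an exact formulation of I2P synthesis as well.

Known complexity results leave room for this hope. Static output-feedback stabilization is decidable by real algebra [6], although it is NP-hard with bounds on the gain [7]. Undecidability is known in the presence of switching [8], nonconvex control sets [9], or nonlinear dynamics [10]. Sign questions for one fixed impulse response belong to the continuous Skolem–Pisot problem [11], but involve no design variable.

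We show that exact I2P synthesis is undecidable for linear time-invariant ODEs with unrestricted static state feedback. Our reductions start from Hilbert's tenth problem and force integrality through the periodicity of the exponential. This idea goes back to Richardson [12] and was used for matrix-exponential equations in [13]. The difficulty here is that no structure can be imposed on the gain. Moreover, every state added to enforce a constraint is measured by the controller, which may use it to evade that constraint. We overcome this with an uncontrollable subsystem that has $O(\sqrt N)$ distinct modes but forces zeros of order $N$ in the response.

The key contributions are: 1) undecidability of attaining a given I2P level, and of existence of an optimal gain, in the Euclidean norm of [1] with one control input (Thm. 1); 2) undecidability of strict feasibility for componentwise peaks with several inputs (Thm. 2); 3) the corresponding results for parabolic PDEs and for finite LPI tests (Cors. 1 and 2); and 4) computability of the optimal value for ODEs to any relative accuracy (Thm. 3).

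## II. Notation and Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\succeq$ for the semidefinite order. The vector of ones is $\mathbf 1$, and $0^0=1$. We use Tarski's theorem [15]: the first-order theory of the ordered real field has effective quantifier elimination, and is therefore decidable.

### A. The Class of Systems

Consider a plant with rational matrices,
$$\dot x=Ax+Bw+B_2u,\qquad z=Cx+Du,\qquad x(t)\in\mathbb R^n. \tag{1}$$
Under $u=Kx$, the impulse $w=\delta(t)v$ acts as the initial state $Bv$ and produces $z(t)=Z_K(t)v$, where
$$Z_K(t)=(C+DK)e^{(A+B_2K)t}B .$$

**Definition 1.** The I2P norm and the componentwise peak norm of the closed loop are
$$\|G_K\|_{ip}=\sup_{t\ge0}\|Z_K(t)\|,\qquad \|G_K\|_{cw}=\sup_{t\ge0}\max_{i,j}|Z_K(t)_{ij}| .$$
Their infima over all real $K$ with $A+B_2K$ Hurwitz are $\gamma_{ip}$ and $\gamma_{cw}$.

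The first norm is that of [1]. The second expresses symmetric polyhedral constraints on states and inputs, for a polytope of initial states.

### B. The Class of Diophantine Equations

By the Davis–Putnam–Robinson–Matiyasevich theorem [14], we may fix $P\in\mathbb Z[m_1,\dots,m_\ell]$, of total degree $d\ge1$, such that
$$\mathcal S=\{a\ge1:\ P\text{ has a zero in positive integers with }m_1=a\}$$
is recursively enumerable and undecidable.

**Definition 2.** A *moment condition of order $o$* on integers $k_0=0,k_1,\dots,k_p$ is specified by $\alpha\in\mathbb Z^{p+1}$ and requires
$$\sum_{l=0}^p\alpha_lk_l^{\,j}=0\qquad(0\le j<o).$$

**Lemma 1.** There is a fixed $p$ such that, from $a$, one can compute finitely many moment conditions of order 2 or 3 that have a common integer solution with $k_1=\pm1$ if and only if $a\in\mathcal S$.

*Proof.* Write each positive unknown as one plus four squares, introduce an unknown for each product, and let $k_1$ stand for the constant 1. This gives homogeneous linear equations and equations $k_bk_c=k_fk_1$, solvable with $k_1=1$ exactly when $a\in\mathcal S$. The parameter $a$ appears only as a coefficient of a linear equation.

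A linear equation is a moment condition of order 2, with $\alpha_0$ chosen to make $\sum_l\alpha_l=0$. For a product equation, add unknowns and linear equations $k_g=k_b+k_c$ and $k_h=k_f+k_1$. The product equation is then equivalent to
$$(k_g^j-k_b^j-k_c^j)-(k_h^j-k_f^j-k_1^j)=0\qquad(j=0,1,2).$$
Finally, moment conditions are invariant under $k\mapsto-k$. ∎

### C. The Class of Exponential Polynomials

For a finite sum $f(t)=\sum_\lambda f_\lambda(t)e^{\lambda t}$ with nonzero complex polynomials $f_\lambda$, call the pairs $(\lambda,j)$ with $0\le j\le\deg f_\lambda$ the *modes* of $f$. A polynomial $\chi$ satisfies $\chi(\partial_t)f=0$ exactly when, for every mode $(\lambda,j)$, the number $\lambda$ is a root of $\chi$ of multiplicity greater than $j$. By uniqueness for linear ODEs, a function with at most $N$ modes and a zero of order $N$ vanishes identically.

## III. Peak Bounds as Vanishing Conditions

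We first show how a single peak bound can impose many exact conditions on a response. Throughout Secs. III and IV, let
$$r=e^{-t},\qquad \mathcal N=\{1,\tfrac12,\tfrac13,\tfrac14,\tfrac1{16},\tfrac1{64}\}.$$
For even $n_w$, identify a real row $y\in\mathbb R^{1\times n_w}$ with an element of $\mathbb C^{n_w/2}$ by pairing coordinates.

**Definition 3.** Fix $N\ge3$. A *test* is a triple $(L,r_0,o)$, where $L(r)$ is a complex linear form with coefficients in $\mathbb Q(i)[r]$, $r_0\in\mathcal N$, and $o$ is a positive integer. We require $o\le N$ if $r_0=1$, and $o\le3$ otherwise. An analytic function $y(t)$ *passes* the test if $L(e^{-t})y(t)$ has a zero of order at least $o$ at $t=-\log r_0$.

With a finite list of tests $(L_j,r_j,o_j)$, associate the quadratic form
$$\Phi(r,y)=|y|^2+\sum_j\frac{|L_j(r)y|^2}{(r-r_j)^{2o_j}} .$$

**Lemma 2.** Suppose some test has $r_j=1$ and $L_j(1)\neq0$, and let $q=\lceil\sqrt{2N+44}\,\rceil$. One can compute a rational $\epsilon>0$ and a function
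$$Z_0(t)=\sum_{\tau\in\mathcal E}C_\tau e^{-\tau t},\qquad \sup_{t\ge0}\|Z_0(t)\|=1,$$
where $\mathcal E$ consists of at most $4q+81$ positive rationals and the $C_\tau$ are rational matrices with $n_w$ columns and at most $(8q+1)n_w$ rows. For every analytic $y$, the matrix $Z=\begin{bmatrix}Z_0\\ \epsilon y\end{bmatrix}$ has the following properties.

1. If $\Phi(r,y(t))\le81r^2$ for all $t\ge0$ with $r\notin\mathcal N$, then $\sup_t\|Z(t)\|\le1$.
2. If $\sup_t\|Z(t)\|\le1$, then $\limsup_{r\to r_0}\Phi(r,y(t))\le81r_0^2$ for each $r_0\in\mathcal N$. In particular, $y$ passes every test.

*Proof.* **The target.** Write $\Phi(r,y)=81\,yS(r)^{-1}y^\top$ with $S$ real symmetric. Its entries lie in $\mathbb Q(r)$, and $0\prec S\preceq81I$ for real $r\notin\mathcal N$. Hence $S$ has no real poles. Put
$$\Delta_0(r)=\prod_{r_0\in\mathcal N\setminus\{1\}}(1-r/r_0)^8,\qquad \Delta(r)=(1-r)^{2N+2}\Delta_0(r).$$
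These nonnegative polynomials have degrees $40$ and $2N+42$. Near $r_0\in\mathcal N$ we have $S\succeq c|r-r_0|^{2o}I$ for some $c>0$, with $o=N$ if $r_0=1$ and $o=3$ otherwise. Therefore
$$\Delta(r)\,\|S(r)^{-1}\|\to0\qquad(r\to r_0). \tag{2}$$

Let $\mathcal Hf$ be the Hermite interpolant of $f$ at the zeros of $\Delta$, of degree less than $\deg\Delta$. The function $(S-\mathcal HS)/\Delta$ is continuous on $[0,1]$. Thus, for a large integer $\Gamma_0$,
$$X_0:=\mathcal HS+\Gamma_0\Delta I\succeq S+\Delta I\quad\text{on }[0,1]. \tag{3}$$

**A sum of squares with few exponents.** Let $E=\{1,\dots,q\}\cup\{2q,3q,\dots,q^2\}$, and let $V(r)$ be the block column $(r^jI)_{j\in E}$. Every integer from $2$ to $q^2$ is a sum of two elements of $E$. Fix one such decomposition for each. Every symmetric matrix polynomial $X$ of degree at most $2N+42$ then has a representation
$$r^2X(r)=V(r)^\top M_XV(r),$$
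where $M_X$ is symmetric and depends linearly, with rational coefficients, on $X$. Choose an integer $\Gamma>\|M_{X_0}\|$ and put $g=\frac\Gamma2\sum_{j\in E}r^{2j}$. Then
$$V^\top(\Gamma I-M_X)V=2gI-r^2X. \tag{4}$$

**A decaying substitute for the constant 1.** For a positive integer $J$, let $\epsilon=1/J$ and $\phi=1-\Delta_0(r)(1-r^{1/J^3})$. Since $\Delta_0(0)=1$, the function $\phi$ is a combination of at most 81 positive powers of $r$. Define $\psi$ by
$$r^2\psi=\epsilon^{-2}\big(1-(\phi-\epsilon^2g)^2\big)-2g=\epsilon^{-2}(1-\phi^2)-2g(1-\phi)-\epsilon^2g^2 .$$
All derivatives of $\phi$ at $r=1$ are rational, and $\phi=1+O((r-r_0)^8)$ at the other points of $\mathcal N$. Hence $\mathcal H\psi$ has rational coefficients.

As $J\to\infty$, we have $\psi\to0$ locally uniformly on $\operatorname{Re}r>0$. Thus $\mathcal H\psi\to0$ and, by the maximum principle, $(\psi-\mathcal H\psi)/\Delta\to0$ uniformly on $[\frac1{128},1]$. On $(0,\frac1{128}]$ we have $0\le\phi\le1$, so $\psi\ge-\epsilon^2g^2/r^2$ for large $J$. On that interval $g^2/r^2$ is bounded and $\Delta$ is bounded away from zero. Consequently, for large $J$ and $X=X_0-(\mathcal H\psi)I$,
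$$\psi-\mathcal H\psi\ge-\Delta\ \text{ on }(0,1],\qquad \Gamma I-M_X\succ0. \tag{5}$$
Conditions (3) and (5) are decidable by Tarski's theorem, so $\Gamma_0$ and $J$ can be found by search.

**The subsystem.** An $LDL^\top$ factorization and the four-square theorem give $\Gamma I-M_X=W^\top W$, where $W$ is rational and has four times as many rows as columns. Set
$$Z_0=\begin{bmatrix}(\phi-\epsilon^2g)I\\ \epsilon WV\end{bmatrix}.$$
This function uses at most $81+2|E|\le81+4q$ powers of $r$, all positive. By (4),
$$I-Z_0^\top Z_0=\epsilon^2r^2\widetilde S,\qquad \widetilde S=X_0+(\psi-\mathcal H\psi)I .$$
By (3) and (5), $\widetilde S\succeq S$ on $(0,1]$. Also $\widetilde S=S+O(\Delta)$ near $\mathcal N$. Since $S^{-1}$ is unbounded near $1$, the matrix $\widetilde S(1)=S(1)$ is singular. Hence $\sup_t\|Z_0(t)\|=1$.

Finally, $\|Z(t)\|\le1$ is equivalent to $y^\top y\preceq r^2\widetilde S$. Off $\mathcal N$, the inequality $\Phi\le81r^2$ is equivalent to $y^\top y\preceq r^2S$. Property 1 follows by continuity. By (2), $\widetilde S\preceq(1+o(1))S$ as $r\to r_0$, which gives Property 2. ∎

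## IV. Undecidability of Optimal State-Feedback Synthesis

We now attach the subsystem of Lemma 2 to a plant with a limited number of assignable poles. The tests will force these poles to encode a solution of the moment conditions.

### A. The Tests

Take $p$ from Lemma 1 and put $M=4p+6$. Choose pairwise disjoint sets $\mathcal B_0,\dots,\mathcal B_p$, each consisting of $M^2$ powers of two. The complex coordinates of $y$ will be
$$y_l\quad\text{and}\quad y_{l,\beta}\qquad(0\le l\le p,\ \beta\in\mathcal B_l).$$
Thus $n_w=2(p+1)(M^2+1)$. Put $n_c=2n_w=(M-2)(M^2+1)$. Since $q=O(\sqrt N)$, we can fix $N$ with
$$N\ge2(2n_c+4q+81). \tag{6}$$
Let $T_\beta(r)$ be the Taylor polynomial of degree $N-1$ at $r=1$ of $r^{-i\beta}=e^{i\beta t}$. Its coefficients lie in $\mathbb Q(i)$. Use the following tests.

| Test | Form $L(r)y$ | Point $r_0$ | Order |
|---|---|---|---|
| T1 | $y_{l,\beta}-T_\beta(r)y_l$, for all $l,\beta$ | $1$ | $N$ |
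| T2 | $y_0$ | $1/3$ | $1$ |
| T3 | $y_l-y_0$, for $l\ge1$ | $1/4,\ 1/16,\ 1/64$ | $1$ |
| T4 | $\sum_l\alpha_ly_l$, for each condition of Lemma 1 | $1/4$ | that of the condition |
| T5 | $y_1+y_0$ | $1/2$ | $1$ |
| T6 | $y_1-y_0$ | $1$ | $2$ |

### B. The Plant

Apply Lemma 2 to these tests. Let $F=-\operatorname{diag}(1,\dots,n_c-2)$, and let $c_0$ be the real row whose complex coordinates all equal 1. With scalar input $u$, the plant is
$$\begin{aligned}
&\dot\xi_1=\xi_2,\qquad \dot\xi_2=-\xi_1-2\xi_2+u+c_0w,\qquad \dot\zeta=F\zeta+\mathbf 1\xi_1,\\
&\dot\eta_j=F\eta_j+\mathbf 1w_j\quad(1\le j\le n_w),\qquad \dot x_\tau=-\tau x_\tau+w\quad(\tau\in\mathcal E),\\
&z=\begin{bmatrix}\sum_\tau C_\tau x_\tau\\ \epsilon\,\xi_1\end{bmatrix}.
\end{aligned} \tag{7}$$
Its state matrix is Hurwitz, and its dimensions are bounded independently of $a$. For every gain, $Z_K=\begin{bmatrix}Z_0\\ \epsilon y\end{bmatrix}$, where the row $y(t)$ is the impulse response from $w$ to $\xi_1$.

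**Lemma 3.** The responses of (7) have the following properties.

1. For every gain, $y(0)=0$, $\dot y(0)=c_0$, and $(\chi\chi_0)(\partial_t)y=0$. Here $\chi$ is a real monic polynomial of degree $n_c$, while $\chi_0$ is monic, has only real roots, and has degree at most $n_c+4q+81$.
2. Let $\chi$ be a real monic Hurwitz polynomial of degree $n_c$ with no real roots. Every real row $y$ with $\chi(\partial_t)y=0$, $y(0)=0$ and $\dot y(0)=c_0$ is produced by a stabilizing gain.

*Proof.* The closed-loop matrix is block triangular. For the first claim, let $\chi$ be the characteristic polynomial of its $(\xi,\zeta)$ block, and $\chi_0$ the minimal polynomial of its diagonal $(\eta,x_\tau)$ block.

For the second claim, the $(\xi,\zeta)$ subsystem is controllable by the Hautus test. Choose $u=K_1(\xi,\zeta)$ with characteristic polynomial $\chi$. The resulting subsystem is observable from $\xi_1$. Indeed, $\xi_1\equiv0$ gives $\xi_2\equiv0$ and $\dot\zeta=F\zeta$, and hence $\zeta\equiv0$ because $\chi(F)$ is invertible.

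The $j$th real coordinate of $y$ is therefore the output from some initial state $(0,(c_0)_j,\zeta_j^0)$. Put
$$\widetilde\zeta=\zeta+\sum_j\operatorname{diag}(\zeta_j^0)\eta_j .$$
After the impulse $\delta(t)v$, this variable satisfies the same equation as $\zeta$, with initial value $\sum_j\zeta_j^0v_j$. Thus $u=K_1(\xi,\widetilde\zeta)$ produces $y$. In the coordinates $(\xi,\widetilde\zeta,\eta,x_\tau)$, the closed loop is block diagonal and Hurwitz. ∎

### C. The Reduction

**Theorem 1.** From $a\ge1$ one can compute a rational plant (1), with Hurwitz $A$, one control input, $D=0$, and dimensions bounded independently of $a$, such that $\gamma_{ip}=1$ and:

1. if $a\in\mathcal S$, some real stabilizing gain has $\|G_K\|_{ip}=1$;
2. if $a\notin\mathcal S$, every real gain has $\|G_K\|_{ip}>1$.

Consequently, it is undecidable whether a stabilizing static state feedback achieves $\|G_K\|_{ip}\le1$, and whether an I2P-optimal one exists.

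*Proof.* Use the plant (7), and let $\omega=\pi/\log2\approx4.53$.

**The optimal value.** For integers $k_0=0,k_1,\dots,k_p$ and a positive integer multiple $\Omega$ of $\pi/\log3$, consider
$$y_0=e^{-3t}\,\frac{\sin\Omega t}{\Omega},\qquad y_l=e^{i\omega k_lt}y_0,\qquad y_{l,\beta}=e^{i\beta t}y_l. \tag{8}$$
Each complex coordinate has two exponents. Together with their conjugates, they form a list of $n_c$ numbers with real part $-3$, all nonreal when $\Omega$ is large. By Lemma 3, a stabilizing gain produces (8). As $\Omega\to\infty$, this response tends uniformly to zero. Since $\sup_t\|Z_0(t)\|=1$, we obtain $\gamma_{ip}=1$.

**From a solution to a gain.** Let $a\in\mathcal S$, and use in (8) a solution of the moment conditions with $k_1=1$.

In T1, T3, T4 and T5, the function $L(r)y$ is $y_0$ times a bounded analytic function that is independent of $\Omega$ and has a zero of the required order. These terms of $\Phi$, together with $|y|^2$, sum to at most $c\,r^2/\Omega^2$, with $c$ independent of $\Omega$.

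For T2,
$$|y_0|\le r^3|t-\log3|\le3r^2|r-\tfrac13| .$$
For T6, the inequality $tr\le1-r$ gives
$$|y_1-y_0|\le\omega r^3t^2\le\omega r(1-r)^2 .$$
Hence $\Phi\le(9+\omega^2+c\,\Omega^{-2})r^2\le81r^2$ for large $\Omega$. Lemma 2 gives $\|G_K\|_{ip}\le1$.

**From a gain to a solution.** Suppose $\|G_K\|_{ip}\le1$. By Lemma 2, the response $y$ passes every test.

*Step 1: T1 gives identities.* The function $y_{l,\beta}-e^{i\beta t}y_l$ has a zero of order $N$ at $t=0$. By Lemma 3 and (6), it has at most $N$ modes. Therefore
$$y_{l,\beta}\equiv e^{i\beta t}y_l. \tag{9}$$

*Step 2: each $y_l$ has exactly two modes.* It has at least two, since $y_l(0)=0$ and $\dot y_l(0)=1$. Suppose one has more. Choose $2p+3$ distinct triples $(l,\lambda,j)$ such that $(\lambda,j)$ is a mode of $y_l$. Each gives two sets,
$$\{(\lambda+i\beta,j):\beta\in\mathcal B_l\}\quad\text{and}\quad\{(\bar\lambda-i\beta,j):\beta\in\mathcal B_l\}.$$
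There are $M$ such sets, each of size $M^2$.

Any two of these sets share at most two elements. To see this, note that among powers of two, $\beta+\beta'=c$ has at most two ordered solutions, and $\beta-\beta'=c\ne0$ has at most one. In the remaining case $\beta=\beta'$, the triples have the same $\lambda$ and $j$. They then have different $l$, and their sets $\mathcal B_l$ are disjoint.

Each set has at most one element with a real first entry. Hence the union contains at least
$$M(M^2-1)-2\binom M2=(M-1)M^2>n_c$$
pairs $(\lambda',j)$ with $\lambda'$ nonreal. By (9), and because $\chi\chi_0$ is real, each such $\lambda'$ is a root of $\chi$ of multiplicity greater than $j$. This contradicts $\deg\chi=n_c$.

*Step 3: the frequency shifts are integers.* By Step 2 and the initial conditions, each $y_l$ has one of the forms
$$te^{\lambda_lt}\qquad\text{or}\qquad\frac{e^{\lambda_lt}-e^{\mu_lt}}{\lambda_l-\mu_l}.$$
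By T2, $y_0$ has the second form, with $(\lambda_0-\mu_0)\log3\in2\pi i\mathbb Z\setminus\{0\}$. Since $\log2/\log3$ is irrational, $y_0$ is nonzero at $\log2$ and at $\log4$. In particular, $4^{\lambda_0}\ne4^{\mu_0}$.

The sequence $(y_l-y_0)(j\log4)$ satisfies a monic recurrence of order four. It vanishes at $j=0$ and, by T3, at $j=1,2,3$. Thus
$$y_l(j\log4)=\frac{4^{\lambda_0j}-4^{\mu_0j}}{\lambda_0-\mu_0}\qquad(j\ge0).$$
The representation of a sequence as a sum of polynomials times powers of distinct nonzero numbers is unique. So $y_l$ has the second form and, after possibly exchanging its exponents,
$$4^{\lambda_l}=4^{\lambda_0},\qquad 4^{\mu_l}=4^{\mu_0},\qquad \lambda_l-\mu_l=\lambda_0-\mu_0 .$$
It follows that $y_l=e^{i\omega k_lt}y_0$ for integers $k_l$, with $k_0=0$.

*Step 4: the integers solve the system.* Since $y_0(\log4)\neq0$, T4 says that $\sum_l\alpha_le^{i\omega k_lt}$ vanishes to the prescribed order at $\log4$. Differentiation gives the moment conditions. Since $y_0(\log2)\ne0$, T5 says that $k_1$ is odd. The T6 term of $\Phi$ tends to $\omega^2k_1^2$ as $t\to0$, so Lemma 2 gives $\omega|k_1|\le9$. Hence $k_1=\pm1$, and $a\in\mathcal S$ by Lemma 1. ∎

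## V. Strict Feasibility for Componentwise Peaks

Theorem 1 concerns attainment of the optimal value. For componentwise peaks, even comparing that value with one is undecidable. The reduction uses slow oscillations and rests on the inequality
$$\omega^2(1-\cos t)\le1-\cos\omega t\qquad(t\ge0). \tag{10}$$
For $\omega=1/m$ with $m$ a positive integer, (10) follows from $|\sin m\vartheta|\le m|\sin\vartheta|$. For every other $\omega>0$, it fails at $t=2\pi/\omega$.

**Theorem 2.** From $a\ge1$ one can compute a rational plant (1), with Hurwitz $A$, several control inputs, and dimensions independent of $a$, such that:

1. if $a\in\mathcal S$, some rational stabilizing gain has $\|G_K\|_{cw}<1$;
2. if $a\notin\mathcal S$, every real stabilizing gain has $\|G_K\|_{cw}>1$.

Consequently, it is undecidable whether $\gamma_{cw}<1$.

*Proof.* **A system with parameters.** Let $\theta=(\omega_1,\dots,\omega_\ell,\kappa_1,\dots,\kappa_\ell,\nu,\mu)$ and $\rho=\prod_l\omega_l$. Let $Q$ range over the polynomials
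$$-\omega_l,\quad \tfrac14\omega_l^2-\kappa_l,\quad \pm(\omega_1-\tfrac1a),\quad \pm\rho^dP(\omega_1^{-1},\dots,\omega_\ell^{-1}),\quad \nu-\rho^{2d+4}, \tag{11}$$
and let $R$ be their largest degree. Define the signals
$$\begin{aligned}
s_l(t)&=e^{-\mu t}\big[(1-\mu)\cos\omega_lt+\kappa_l(1-\cos t)\big],\\
s_Q(t)&=4(1-\mu)(e^{-t}-e^{-2t})+Q(\theta)\,t^Re^{-t}/R! .
\end{aligned} \tag{12}$$

These signals are the outputs $H(\theta)\xi$ of a system $\dot\xi=F(\theta)\xi$, $\xi(0)=\xi^*$, with $F,H$ affine in $\theta$ and $\xi^*$ fixed. To construct it, take scalar blocks $-1,-2,-\mu$ and rotation blocks with damping $\mu$ and frequencies $1,\omega_1,\dots,\omega_\ell$. Call the state of the first block $\xi_0$. Write each monomial in (11) as $\theta_{i_1}\cdots\theta_{i_R}$, padding with factors 1, and add a chain
$$\dot\eta_j=-\eta_j+\theta_{i_j}\eta_{j-1},\qquad \eta_j(0)=0\quad(1\le j\le R),$$
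with $\eta_0=\xi_0$. Its last state is the monomial times $t^Re^{-t}/R!$.

The matrix $F(\theta)$ is Hurwitz exactly when $\mu>0$. Moreover, $\sup_t\|e^{F(\theta)t}\|$ is bounded on bounded sets of parameters with $\mu\ge0$. The data depend on $a$ only through $1/a$, so all bounds below are uniform in $a$.

**The plant.** Write $\xi=(\xi_0,\dots,\xi_J)$. In the dynamics and the outputs, replace each product $\theta_i\xi$ by a vector input $u_i\in\mathbb R^{J+1}$. Add states $c=(c_0,\dots,c_{J+1})$ with $\dot c=-c$.

In terms of the standard basis $e_0,\dots,e_J$, put
$$f_0=e_0-\sum_{j=1}^Je_j,\qquad f_j=e_0+e_j\ \ (1\le j\le J),\qquad f_{J+1}=e_0 .$$
The first $J+1$ vectors form a basis, and the last is their average. A matrix having every $f_j$ as an eigenvector is therefore scalar. Let $g_j\in\mathbb R^{J+2}$ have $j$th entry 1 and all other entries $-1/(J+1)$.

The columns of $B$ are the *main column* $(\xi^*,0)$ and the *test columns* $(h\varepsilon f_j,g_j)$, for $h=1,2$ and $0\le j\le J+1$. The outputs are the signal outputs, all $\varepsilon u_{i,0}$, and, for each $j$, the outputs $c_j+\varepsilon\varphi$ with
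$$\varphi=-u_{\mu,0}\pm b^\top u_i\qquad\text{or}\qquad\varphi=\Lambda u_{\mu,0}-u_{\nu,0}. \tag{13}$$
Here $i$ ranges over the parameters and $b$ over a rational basis of $f_j^\perp$. We first choose a small rational $\varepsilon>0$ and then a large integer $\Lambda$, both independent of $a$. Absorbing the feedback $u_\mu=\xi$ into the plant makes $A$ Hurwitz and only translates the gain, so we work with the plant as described.

**From a solution to a gain.** Given a positive zero $m$ of $P$ with $m_1=a$, take
$$\omega_l=1/m_l,\quad \kappa_l=\omega_l^2/4,\quad \nu=\rho^{2d+4},\quad \mu=\nu/(2\Lambda),\quad u_i=\theta_i\xi .$$
This gain is rational and stabilizing, and all parameters lie in $[0,1]$. Each polynomial in (11) takes a value in $[-1,0]$. Together with (10), this shows that the signals (12) have modulus less than one on the main column. On the test columns, the signal outputs are $O(\varepsilon)$.

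On every column, $u_{i,0}$, $\varphi$ and $\dot\varphi$ are bounded by a constant $C_1$ independent of $\Lambda$ and of $\varepsilon\le1$. Here we use that the last expression in (13) equals $-\nu\xi_0/2$. On a test column with index $j$, the output $c_j+\varepsilon\varphi$ has $\varphi(0)<0$. Hence, for small $\varepsilon$,
$$-1<c_j+\varepsilon\varphi<e^{-t}+C_1\varepsilon\min(t,1)\le1 .$$
On all other columns, $|c_j|\le1/2$. Thus one fixed small $\varepsilon$ makes every response less than one in modulus. All responses decay, so $\|G_K\|_{cw}<1$.

**From a gain to a solution.** Suppose a stabilizing gain $u_i=K_i\xi+K_i'c$ has $\|G_K\|_{cw}\le1$. Define $\theta_i=(K_i)_{00}$. In the rest of the proof, $\lesssim$ hides constants independent of $a$, $K$ and $\Lambda$.

At $t=0$ on a test column with index $j$, we have $c_j=1$. Therefore
$$|b^\top u_i|\le u_{\mu,0},\qquad \Lambda u_{\mu,0}\le u_{\nu,0},\qquad |u_{i,0}|\le1/\varepsilon .$$
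The average of the test columns is $(\frac32\varepsilon e_0,0)$, so the average of $u_{i,0}$ is $\frac32\varepsilon\theta_i$. It follows that
$$|\theta_i|\lesssim1,\qquad 0\le\Lambda\mu\le\nu, \tag{14}$$
and that $0\le u_{\mu,0}\lesssim\mu$ on every test column. Subtracting the columns with $h=1$ and $h=2$ gives $|b^\top K_if_j|\lesssim\mu$. The linear map that sends a matrix $X$ to $X_{00}$ and all the numbers $b^\top Xf_j$ is injective. Applying it to $K_i-\theta_iI$ yields
$$\|K_i-\theta_iI\|\lesssim\mu .$$
If $\mu=0$, the closed loop contains the block $F(\theta)$, which is not Hurwitz. Hence $\mu>0$.

On the main column, $c\equiv0$. By variation of constants and Grönwall's inequality, the actual signal outputs differ from (12) by $O(\mu(1+t))$ as long as $\mu t\le1$. By (14), this range includes $t=\log2$ for large $\Lambda$. Evaluating $s_Q$ there gives
$$Q(\theta)\lesssim\mu\quad\text{for every }Q\text{ in (11)}. \tag{15}$$
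Combining (14) with the last polynomial in (11) gives, for large $\Lambda$,
$$0<\mu\le2\rho^{2d+4}/\Lambda. \tag{16}$$

Since $|\rho|\lesssim|\omega_l|\lesssim1$, we have $\mu\lesssim|\omega_l|/\Lambda$. Then $-\omega_l\lesssim\mu$ forces $\omega_l>0$. We may also evaluate $s_l$ at $t=2\pi/\omega_l$. Using $\frac14\omega_l^2-\kappa_l\lesssim\mu$, we obtain
$$\omega_l^2\big(1-\cos(2\pi/\omega_l)\big)\lesssim\mu/\omega_l .$$
By (16), the integer $m_l$ nearest to $1/\omega_l$ satisfies
$$|m_l-1/\omega_l|\lesssim\rho^d\Lambda^{-1/2}.$$
In particular, $m_l\ge1$ for large $\Lambda$. As $1/\omega_l\lesssim1/\rho$, the mean value theorem and (15) give
$$|P(m)|\lesssim\mu\rho^{-d}+\rho^{-d}\max_l|m_l-1/\omega_l|\lesssim\Lambda^{-1/2}.$$
Also $|\omega_1-1/a|\lesssim\mu\lesssim\omega_1^2/\Lambda$, so $|m_1-a|\lesssim\Lambda^{-1/2}$. For one fixed large $\Lambda$, both integers $P(m)$ and $m_1-a$ must vanish. Thus $a\in\mathcal S$. ∎

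## VI. Consequences for PDE Control and Computation

### A. Parabolic PDEs and Linear PI Inequalities

An ODE is a PIE with no distributed state, so Thms. 1 and 2 already apply to the framework of [1]. They also apply to parabolic equations. Given (1) with Hurwitz $A$, consider on $s\in[-1,1]$
$$\begin{aligned}
\partial_t\mathbf x&=\partial_s^2\mathbf x-s\,\partial_s\mathbf x+(A+2I)\mathbf x+(1-s^2)(Bw+B_2u),\\
z&=\tfrac34\,C\int_{-1}^1\mathbf x\,ds+Du,\qquad \mathbf x(t,\pm1)=0 .
\end{aligned} \tag{17}$$

**Corollary 1.** The decision problems of Thms. 1 and 2 are undecidable for PDEs of the form (17) under bounded, exponentially stabilizing linear state feedback $u=\mathcal K\mathbf x$.

*Proof.* The Dirichlet operator $\partial_s^2-s\partial_s+2$ is self-adjoint for the weight $e^{-s^2/2}$. It annihilates the positive function $1-s^2$, so zero is its largest eigenvalue.

The subspace $\{(1-s^2)x:x\in\mathbb R^n\}$ contains the range of both input operators and is invariant under every feedback. On it, (17) reduces to (1) with $Kx=\mathcal K((1-s^2)x)$. The component in the weighted orthogonal complement evolves independently of the feedback and decays exponentially, because $A$ is Hurwitz.

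Thus $\mathcal K$ is stabilizing exactly when $K$ is, and their impulse responses agree. Every $K$ arises, by taking $\mathcal K\mathbf x=\frac34K\int_{-1}^1\mathbf x\,ds$. ∎

**Corollary 2.** Consider the existence of a stabilizing gain with $\|G_K\|_{ip}\le1$, for all rational plants (1) or for all PDEs (17).

1. No algorithm converts this question into an equivalent finite system of rational polynomial equations and inequalities in real unknowns. This excludes exact LMIs, bilinear matrix inequalities, and semidefinite parameterizations of LPIs whose degree is computed from the data.
2. No sound system of finite, mechanically checkable certificates proves infeasibility in every infeasible case.

*Proof.* The first would decide $\mathcal S$ by Tarski's theorem. The second would enumerate the complement of $\mathcal S$, which would also make $\mathcal S$ decidable. ∎

### B. A Note on Computation

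Neither theorem can be strengthened to a fixed performance gap. To show this, we combine the Kreiss estimate of LeVeque, Trefethen and Spijker [16], [17], used for input-output systems in [5], with Kronecker lifting as in [4], [18]. The resulting error bound is independent of the gain.

**Theorem 3.** Let (1) be rational and stabilizable, and let $\gamma$ be $\gamma_{ip}$ or $\gamma_{cw}$. For every integer $k\ge1$, one can compute an algebraic number $\gamma_k$ such that
$$\gamma_k\le\gamma\le\left[e\binom{n+k-1}{k}\right]^{1/k}\gamma_k .$$
Hence $\gamma$ is computable to any prescribed relative accuracy.

*Proof.* For stabilizing $K$, put $h(t)=b^\top Z_K(t)v$. Let $b,v$ range over Euclidean unit balls for the I2P norm, and over $\ell_1$ unit balls for the componentwise norm. Then $\|G_K\|=\sup_{b,v,t}|h(t)|$.

The function $h^k$ is realized by the $k$-fold Kronecker sum of $A+B_2K$, restricted to symmetric tensors. Its Laplace transform $H$ is therefore strictly proper, of degree at most $n_k=\binom{n+k-1}k$. Define
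$$\kappa(K)=\sup_{b,v}\ \sup_{\operatorname{Re}\sigma>0}\ \operatorname{Re}\sigma\,|H(\sigma)| .$$
The Laplace integral gives $\kappa(K)\le\|G_K\|^k$.

Spijker's lemma [17] states that a rational function $H$ of degree at most $n_k$, bounded on a circle or line, satisfies $\int|H'|\,|d\sigma|\le2\pi n_k\sup|H|$ there. Since $-H'$ is the transform of $t\,h(t)^k$, inversion along $\operatorname{Re}\sigma=1/t$ gives
$$t\,|h(t)|^k\le\frac e{2\pi}\int|H'|\,|d\sigma|\le e\,n_k\,t\,\kappa(K).$$
Thus $\|G_K\|^k\le e\,n_k\,\kappa(K)$.

Set $\gamma_k=\inf_K\kappa(K)^{1/k}$, with the infimum over stabilizing gains. This number is first-order definable from the rational data, so quantifier elimination computes it. Finally, $(e\,n_k)^{1/k}\to1$. ∎

This is a computability result, and we make no claim of efficiency.

## VII. Conclusion

We proved that existence of an I2P-optimal static state-feedback gain is undecidable for stable single-input ODEs and for parabolic PDEs. For componentwise peaks and several inputs, strict feasibility is undecidable as well. Some conservatism is therefore unavoidable in every general synthesis test that reduces to a finite matrix inequality computed from the plant. For ODEs, the optimal value can nevertheless be approximated arbitrarily well. The constructions use stable uncontrollable modes and very large dimensions. They leave open the case of controllable plants, and the decidability of the strict inequality $\gamma_{ip}<1$ in the Euclidean norm.
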